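# The $n^{7/10}$ rank law for the $H$-weighted nearest correlation matrix problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sun and Toh test their solver QSDPNAL on $H$-weighted nearest correlation matrix problems in which an $n\times n$ correlation matrix, the signal, is mixed with uniform noise. The cost of a conjugate gradient step in this solver is proportional to the rank of the current primal matrix. We ask how large that rank is. In the absence of bound constraints, we prove that with high probability, for all signals at once, the solutions and all roughly stationary Newton iterates have rank $O(n^{7/10})$. For equal weights we prove a matching lower bound for every signal. For signals of low rank we find the exact constant, the limiting distribution of the nonzero eigenvalues, and an asymptotic closed form for the solution. These exact results allow zero weights, and they allow bound constraints that the scaled signal satisfies strictly. The weights enter the constant through a single moment, and unequal weights always lower it.

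## 1 Introduction

Write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\mathcal S^n_+$ for the positive semidefinite cone, $\|\cdot\|$ for the Frobenius norm and $e$ for the vector of ones. We study the quadratic semidefinite program

$$
(\mathbf P)\qquad \min\Big\{\tfrac12\|H\circ(X-G)\|^2 \;\Big|\; \operatorname{diag}(X)=e,\ X\in\mathcal S^n_+\cap\mathcal K\Big\},
$$

where $H$ is a nonnegative weight matrix, $\circ$ is the entrywise product, and $\mathcal K$ imposes bounds on the off-diagonal entries.

This is the first test problem for the augmented Lagrangian solver QSDPNAL of Li, Sun and Toh [13, Section 6.1], who solve instances with $n$ up to $10{,}000$. Their input is

$$
G=(1-\alpha)\widehat G+\alpha E, \tag{1}
$$

where the *signal* $\widehat G$ is a correlation matrix and the off-diagonal entries of $E$ are uniform on $[-1,1]$. Their $H$ is tiled by copies of a fixed $93\times93$ matrix $H_0$, about a quarter of whose entries are nearly zero. Their $\mathcal K$ is either $\mathcal S^n$ or $\{X\mid X_{ij}\ge-0.5\}$.

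Phase II of QSDPNAL solves its Newton systems iteratively. A product with the Newton matrix costs $O(kn^2)$ operations when the current primal matrix has rank $k\geq1$, as in [17]. This raises a question that does not seem to have been asked: *what is the rank on these instances, at the solution and along the way?*

Earlier results say little about it. For equal weights and $\mathcal K=\mathcal S^n$, Higham [11] showed that the solution has at least as many zero eigenvalues as $G$ has nonpositive ones. For (1) this bounds the rank by about $n/2$. Hansen [8] recently studied the unweighted repair of noisy correlation matrices in the Frobenius norm. The $O(\sqrt n)$ bound of Pataki [16] concerns extreme points, and a quadratic objective need not be minimized at one.

More is known for a random *linear* objective. Montanari and Sen [14] found the optimal value to leading order. Hastings [9] and Aspelmeier and Moore [3] predicted rank $n^{2/5}$, and rigorous rank estimates for such linear programs appear in [4, 15]. These works concern a different objective, which leads to a different exponent.

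A heuristic spectral edge count, in the spirit of [3, 9], suggests the answer. Shift $E$ so that only $k$ eigenvalues remain positive. Their sum is then of order $\sqrt n\,k(k/n)^{2/3}$, and this is of order $n$ when $k\asymp n^{7/10}$. Three things stand between this count and a proof. The true shift consists of $n$ Lagrange multipliers that depend on the noise. The weighted projection onto $\mathcal S^n_+$ has no spectral formula. Finally, zero weights make the objective lose strong convexity.

We prove three results.

- For $\mathcal K=\mathcal S^n$ and every signal, the solutions of $(\mathbf P)$ have rank $O(n^{7/10})$. So do the primal matrices at all Phase II Newton iterates with gradient norm at most $\sqrt n$, if the warm start has nuclear norm at most $2n$ and the penalty parameters stay bounded below (Theorem 3.1).
- For $\mathcal K=\mathcal S^n$, equal weights and every signal, the rank is also at least $cn^{7/10}$ (Theorem 3.2).
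- For signals of low rank we determine the constant (Theorem 4.1). With uniform noise and a $p\times p$ tile $H_0$, the result is

$$
\operatorname{rank}X=(1.29\ldots+o(1))\,\beta^{-1/5}n^{7/10},\qquad
\beta=\frac{\frac1p\sum_k\big(\frac1p\sum_l (H_0)_{kl}^4\big)^{3/2}}{\big(\frac1{p^2}\sum_{k,l}(H_0)_{kl}^2\big)^3}\ \ge 1 .
$$

The first two results come from an inequality for the Dyson equation that holds for every diagonal shift, so the multipliers never have to be computed. The third comes from an explicit shift that spreads the edge eigenvectors evenly over the coordinates. On their span the weights act like a scalar.

Section 2 sets up the model. Section 3 treats arbitrary signals, Section 4 proves the exact law, and Section 5 states what remains open.

We use the following notation. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\Pi_+$ is the projection onto $\mathcal S^n_+$. Functions of vectors act entrywise, and $\langle v\rangle=\frac1n\sum_iv_i$. The number of eigenvalues of $A$ in $(-\infty,x]$ is $\mathcal N(A,x)$. By the min-max principle, for $t>0$,

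$$
\mathcal N(A+T,x)\le \mathcal N(A,x+t)+\min\{\operatorname{rank}T,\ \|T\|_*/t,\ \|T\|^2/t^2\}. \tag{2}
$$

The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The constants $c,C>0$ depend only on the fixed data in our assumptions, and $n$ is always large.

## 2 The random model and its Dyson equation

**Assumption 1.** The number $\alpha\in(0,1]$ and the matrix $H_0\in\mathcal S^p$ are fixed. The matrix $H_0$ is entrywise nonnegative, irreducible, and has a positive diagonal. We have $H_{ij}=(H_0)_{kl}$ when $i\equiv k$ and $j\equiv l \pmod p$. The entries $E_{ij}=E_{ji}$, $i<j$, are independent copies of a fixed Lipschitz function of a standard normal variable, with mean zero and variance $s^2>0$.

Uniform noise satisfies this with $s^2=1/3$. We call the residue classes modulo $p$ simply *classes*, and a *block* is a submatrix indexed by two classes.

The diagonal of $E$ does not affect the solutions and only shifts the multipliers. We therefore fill it with further independent copies of the same variable. We also rescale $H$ so that $\|H\|=n$. Put

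$$
\mathcal QX=H\circ H\circ X,\qquad \|X\|_{\mathcal Q}=\|H\circ X\|,\qquad \theta=\frac1{s\sqrt n},\qquad M=\theta\mathcal QE,\qquad A_y=\operatorname{Diag}(y)-M .
$$

Splitting into blocks gives $\|\mathcal QX\|_*\le C\|X\|_*$. The entries of $M$ are subgaussian with variances $\Sigma_{ij}=H_{ij}^4/n$, so w.h.p. $\|M\|_2\le C_0$ for a constant $C_0$.

Substituting $X=\alpha V$ and $B=(1-\alpha)\widehat G/\alpha$ turns $(\mathbf P)$ into

$$
\min\Big\{J(V):=\tfrac\theta2\|V-B\|_{\mathcal Q}^2-\langle M,V\rangle\ \Big|\ \operatorname{diag}(V-B)=e,\ V\succeq0,\ \alpha V\in\mathcal K\Big\}. \tag{3}
$$

If (3) has a positive definite feasible point, then every solution $V$ has multipliers $(y,Z,S)$ with

$$
S=A_y+\theta\mathcal Q(V-B)-Z\succeq0,\qquad SV=0. \tag{4}
$$

Here $Z_{ij}>0$ only at active lower bounds, and $Z_{ij}<0$ only at active upper bounds.

Our first lemma lets us use estimates for a deterministic $y$ at a $y$ that depends on the noise.

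**Lemma 2.1.** *Consider at most $\exp(Cn\log n)$ Borel sets $\mathcal G_j\subset\mathcal S^n$ with $\mathbb P(M\in\mathcal G_j)\ge1/2$. W.h.p., every $\mathcal G_j$ contains a matrix within Frobenius distance $\log n$ of $M$.*

*Proof.* The distance from $M$ to $\mathcal G_j$ is a $Cn^{-1/2}$-Lipschitz function of a standard normal vector, with median zero. By Gaussian concentration it reaches $\log n$ with probability at most $\exp(-cn\log^2n)$. Take a union bound. ∎

For $y\in\mathbb R^n$ and $z$ in the upper half-plane $\mathbb C_+$, the Dyson equation of $A_y$ is

$$
1/m_i=y_i-z-(\Sigma m)_i,\qquad i=1,\dots,n. \tag{5}
$$

It has a unique solution in $\mathbb C_+^n$. This remains true if each equation has its own parameter $z_i\in\mathbb C_+$, and the solution is holomorphic in these parameters [10]. For a common $z$ we have $m_i(z)=\int(\lambda-z)^{-1}d\rho_i(\lambda)$, where the $\rho_i$ are compactly supported probability measures [1]. Let $\rho=\frac1n\sum_i\rho_i$. Taking imaginary parts in (5) gives

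$$
\operatorname{Im}m_i=|m_i|^2\big(\operatorname{Im}z+(\Sigma\operatorname{Im}m)_i\big). \tag{6}
$$

The next lemma is the easy half of Lehner's formula for the spectral edge [12].

**Lemma 2.2.** *If a positive vector $u$ solves (5) at a real point $z=x_0$, then $\operatorname{supp}\rho\subset[x_0,\infty)$.*

*Proof.* For $\operatorname{Re}z<x_0$, the map $m\mapsto1/(y-ze-\Sigma m)$ sends the polydisc $\{|m_i|<u_i\}$ into a compact subset of itself. By the Earle–Hamilton theorem [5], its iterates from $0$ converge to a fixed point. The limit is holomorphic in $z$, is real for real $z$, and lies in $\mathbb C_+^n$ for $z\in\mathbb C_+$. It therefore continues $m(z)$ across $(-\infty,x_0)$ with real values. ∎

## 3 Rank bounds for arbitrary signals

Throughout this section, $\mathcal K=\mathcal S^n$ and $\eta=n^{-1/5}$.

### 3.1 Counting eigenvalues for all diagonal shifts

Let $h(\phi)=\phi-\sin\phi\cos\phi$ on $[0,\pi]$. This function is increasing and satisfies $c\phi^3\le h(\phi)\le C\phi^3$. For a probability measure $\nu$, define the smoothed distribution function

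$$
\Phi_\nu(z)=\int h\Big(\arg\frac1{\lambda-z}\Big)\,d\nu(\lambda).
$$

For $z=x+\mathrm it$ and $\lambda\ge x$, the argument is at most $\pi/2$ and has sine $t/|\lambda-z|$. Hence

$$
\Phi_\nu(x+\mathrm it)\le\pi\,\nu((-\infty,x))+Ct\operatorname{Im}\int\frac{d\nu(\lambda)}{\lambda-x-\mathrm it}. \tag{7}
$$

The following identity is related to the band mass formula of [2]. Its consequence is that the density can be large only where there is enough mass to its left.

**Lemma 3.1.** *For all $y\in\mathbb R^n$ and $z\in\mathbb C_+$,*

$$
\Phi_\rho(z)=\langle h(\arg m(z))\rangle,\qquad \langle\operatorname{Im}m(z)\rangle^3\le C\,\Phi_\rho(z).
$$

*In particular, $\langle\operatorname{Im}m\rangle\le C$.*

*Proof.* Differentiating (5) gives $m_i'/m_i=m_i+m_i(\Sigma m')_i$. So the functions

$$
\langle\log m\rangle-\tfrac1{2n}m^{\mathsf T}\Sigma m\qquad\text{and}\qquad\int\log\frac1{\lambda-z}\,d\rho(\lambda)
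$$

both have derivative $\langle m\rangle$. Their imaginary parts tend to $\pi/2$ as $z\to\mathrm i\infty$, and hence coincide.

Put $\phi=\arg m$ and $t=\operatorname{Im}z$. By (6),

$$
\int\arg\frac1{\lambda-z}\,d\rho=\langle\phi\rangle-\langle\operatorname{Re}m\cdot\Sigma\operatorname{Im}m\rangle=\langle h(\phi)\rangle+t\langle\operatorname{Re}m\rangle .
$$

The left side equals $\Phi_\rho(z)+t\langle\operatorname{Re}m\rangle$, which proves the identity.

Equation (6) also gives $\sin^2\phi_i\ge\operatorname{Im}m_i\,(\Sigma\operatorname{Im}m)_i$. Since $\Sigma_{ij}\ge c/n$ within each of the $p$ classes, $\langle\sin^2\phi\rangle\ge c\langle\operatorname{Im}m\rangle^2$. Jensen's inequality finishes the proof. ∎

Let $\mu$ be the expected empirical spectral measure of $A_y$. Let $R=(A_y-zI)^{-1}$ and $g_i=\mathbb ER_{ii}$, so that $\langle g\rangle$ is the Stieltjes transform of $\mu$. We compare $g$ with $m$ by moving the error into the spectral parameter, as Haagerup and Thorbjørnsen do in [7].

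**Lemma 3.2.** *For all $y\in\mathbb R^n$ and $z=x+\mathrm it$ with $t\ge\eta$,*

$$
|\langle g\rangle-\langle m\rangle|\le C\delta(t)\langle\operatorname{Im}m\rangle,\qquad\delta(t):=(t^{-2}+t^{-4})/n .
$$

*Proof.* Let $R^{(i)}$ be the resolvent with row and column $i$ removed, padded with zeros. The Schur complement formula gives $1/R_{ii}=b_i+\xi_i$, where

$$
b_i=y_i-z-(\Sigma g)_i,\qquad \xi_i=(\Sigma g)_i-M_{ii}-\sum_{j,k}M_{ij}R^{(i)}_{jk}M_{ki}.
$$

The matrix $R-R^{(i)}=Re_ie_i^{\mathsf T}R/R_{ii}$ has nuclear norm at most $1/t$. Thus $|\mathbb E\xi_i|\le C/(nt)$. For the same reason, revealing the rows one at a time writes $\sum_j\Sigma_{ij}R_{jj}$ as a martingale with $n$ increments of size at most $C/(nt)$. The quadratic form in $\xi_i$ has conditional variance at most $C\|R^{(i)}\|^2/n^2\le C/(nt^2)$. Together these give $\mathbb E|\xi_i|^2\le C(1+t^{-2})/n$.

Take expectations in $R_{ii}=b_i^{-1}-b_i^{-2}\xi_i+b_i^{-2}\xi_i^2R_{ii}$. This gives $g_i=b_i^{-1}+b_i^{-2}O(t\delta(t))$. Since $|b_i|\ge t$ and $\delta(t)\le2\eta$, we obtain

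$$
1/g_i=y_i-(z+\omega_i)-(\Sigma g)_i,\qquad|\omega_i|\le Ct\delta(t).
$$

Let $f(\zeta)$ be the average of the solution of (5) with parameters $z_i=z+\zeta\omega_i$. It maps the disc $|\zeta|<c/\delta(t)$ holomorphically into $\mathbb C_+$, with $f(0)=\langle m\rangle$ and $f(1)=\langle g\rangle$. The Schwarz–Pick lemma gives the claim. ∎

Since $\partial_t\arg(\lambda-x-\mathrm it)^{-1}=\operatorname{Re}(\lambda-x-\mathrm it)^{-1}$, we have

$$
\Phi_\mu(x+\mathrm i\eta)=\frac\pi2-\int_\eta^\infty\operatorname{Re}\langle g(x+\mathrm it)\rangle\,dt-\eta\operatorname{Re}\langle g(x+\mathrm i\eta)\rangle,
$$

and likewise for $\rho$. Lemmas 3.1 and 3.2 therefore give

$$
|\Phi_\mu-\Phi_\rho|(x+\mathrm i\eta)\le C\eta\,\delta(\eta)\langle\operatorname{Im}m(x+\mathrm i\eta)\rangle+C\int_\eta^\infty\delta(t)\langle\operatorname{Im}m(x+\mathrm it)\rangle\,dt\le C\eta^2. \tag{8}
$$

Given $y\in\mathbb R^n$, form $\tilde y$ by clipping its entries to $[-n,n]$ and rounding them down to multiples of $1/n$. Let $z_0=-3\eta+\mathrm i\eta$, and write $\Phi(y)$ for $\Phi_\rho(z_0)$ with $\rho$ computed from $\tilde y$.

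**Proposition 3.1.** *W.h.p., for all $y\in\mathbb R^n$ simultaneously,*

$$
\mathcal N(A_y,\eta)\le C\big(n\Phi(y)+n^{7/10}\big),\qquad n\Phi(y)\le C\big(\mathcal N(A_y,-\eta)+n^{7/10}\big). \tag{9}
$$

*On this event, whenever $T\in\mathcal S^n$ and $A_y+T\succeq0$,*

$$
n\Phi(y)+\dim\ker(A_y+T)\le C\big(n^{7/10}+n^{1/5}\|T\|_*\big). \tag{10}
$$

*Proof.* First fix $y=\tilde y$. The integrand of $\Phi_\mu(z_0)$ is at least $c$ for $\lambda\le3\eta$. So (8) gives

$$
\mu((-\infty,3\eta])\le C(\Phi(y)+\eta^2).
$$

By (7), (8) and the two lemmas,

$$
\Phi(y)\le\pi\mu((-\infty,-3\eta])+C\eta\,\Phi(y)^{1/3}+C\eta^2 .
$$

Young's inequality turns this into $\Phi(y)\le C\mu((-\infty,-3\eta])+C\eta^{3/2}$. Note that $n\eta^{3/2}=n^{7/10}$.

Changing one row and column changes $\mathcal N(A_y,x)$ by at most two, so its variance is $O(n)$. Hence (9) holds with probability at least $1/2$ when $\pm\eta$ is replaced by $\pm3\eta$. Apply Lemma 2.1 and then (2), whose error term is $\eta^{-2}\log^2n=o(n^{7/10})$. W.h.p., (9) then holds with $\pm2\eta$ for all vectors $\tilde y$ at once.

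For general $y$, let $\mathcal I=\{i\mid|y_i|\ge n\}$ and $|x|\le1$. The principal submatrices of $A_y-xI$ and $A_{\tilde y}-xI$ on $\mathcal I$ have the same inertia, independent of $x$, and inverses of norm at most $2/n$. Both Schur complements are within $C/n$ of the principal submatrix of $A_y-xI$ on the complement of $\mathcal I$. Additivity of inertia gives

$$
\mathcal N(A_y,\eta)\le\mathcal N(A_{\tilde y},2\eta),\qquad \mathcal N(A_{\tilde y},-2\eta)\le\mathcal N(A_y,-\eta).
$$

This proves (9).

If $A_y+T\succeq0$, then $\mathcal N(A_y,-\eta)\le\|T\|_*/\eta$. Also $\dim\ker(A_y+T)\le\mathcal N(A_y,\eta)+\|T\|_*/\eta$ by (2). This proves (10). ∎

### 3.2 An upper bound for the solutions and the Phase II iterates

Given a penalty parameter $\sigma>0$ and the previous primal iterate $\widehat X$, Phase II of QSDPNAL applies a semismooth Newton method to [13, Section 3.1]

$$
\varphi(W,y)=\tfrac12\langle W,\mathcal QW\rangle-e^{\mathsf T}y+\tfrac\sigma2\|\Pi_+(\Gamma)\|^2,\qquad\Gamma=\operatorname{Diag}(y)-\mathcal QW+\mathcal QG+\widehat X/\sigma .
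$$

The associated primal matrix is $X=\sigma\Pi_+(\Gamma)$, and $\nabla\varphi=(\mathcal Q(W-X),\ \operatorname{diag}(X)-e)$.

**Theorem 3.1.** *Let Assumption 1 hold and $\mathcal K=\mathcal S^n$. W.h.p., the following statements hold for all correlation matrices $\widehat G$ simultaneously.*

*(a) Every solution of $(\mathbf P)$ has rank at most $Cn^{7/10}$.*

*(b) For all $\sigma>0$, all $\widehat X$ with $\|\widehat X\|_*\le2n$, and all $(W,y)$ with $\|\nabla\varphi(W,y)\|\le\sqrt n$, the primal matrix satisfies*

$$
\|X\|_*\le2n,\qquad\operatorname{rank}X\le C(1+\sigma^{-1})\,n^{7/10}.
$$

*Proof.* For (a), apply (10) to (4). Here $Z=0$, and $T=\theta\mathcal Q(V-B)$ has nuclear norm at most $C\sqrt n$.

For (b), the gradient bound gives $\operatorname{tr}X\le2n$ and $\|\mathcal Q(W-X)\|_*\le n$. The matrix $\Pi_+(-\Gamma)=X/\sigma-\Gamma$ is positive semidefinite and annihilates $X$. Multiplied by $\theta/\alpha$, it equals $A_{-\theta y/\alpha}+T$, where

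$$
T=\frac\theta\alpha\Big[\mathcal Q(W-X)+\mathcal Q\big(X-(1-\alpha)\widehat G\big)+\frac{X-\widehat X}\sigma\Big].
$$

Since $\|T\|_*\le C(1+\sigma^{-1})\sqrt n$, the claim follows from (10). ∎

**Remark 3.1.** The bound $\|X\|_*\le2n$ supplies the hypothesis on $\widehat X$ for the next outer iteration. Thus (b) covers a whole run of Phase II, provided the warm start has nuclear norm at most $2n$ and the subproblems are solved to gradient norm $\sqrt n$. If the penalty parameters are bounded below, a product with the Newton matrix at any point covered by (b) costs $O(n^{2.7})$ operations with ordinary matrix multiplication.

### 3.3 A matching lower bound for equal weights

**Theorem 3.2.** *Let Assumption 1 hold, with $H=ee^{\mathsf T}$ and $\mathcal K=\mathcal S^n$. W.h.p., for all correlation matrices $\widehat G$ simultaneously, the solution of $(\mathbf P)$ has rank at least $cn^{7/10}$.*

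*Proof.* Take $V,y,S$ as in (4). Let $T$ be obtained from $V$ by capping its eigenvalues at a level $\tau$, chosen so that $\operatorname{tr}T=n/2$. Then $\operatorname{rank}V\ge n/(2\tau)$, so it suffices to prove $\tau\le C\eta/\theta$.

We have $\langle V,T\rangle\ge\tau\operatorname{tr}(V-T)$, $\langle B,T\rangle\le\tau\operatorname{tr}B$ and $\operatorname{tr}(V-B)=n$. Thus $\langle S,T\rangle=0$ implies

$$
\tfrac12\theta\tau n\le\langle M,T\rangle-\tfrac n2\langle u^2y\rangle,\qquad u_i:=\sqrt{2T_{ii}} . \tag{11}
$$

Here $\langle u^2\rangle=1$ and $u_i\le\sqrt{2/\alpha}$. We estimate the two terms on the right.

*Step 1: $\langle u^2y\rangle\ge2\langle u\rangle-C\eta$.* Since $S_{ii}\ge0$, we have $-C\le\tilde y_i\le y_i$. Let $m$ solve (5) for $\tilde y$ at $z_0$, and put $\phi=\arg m$. By (10) and Lemma 3.1, $\langle\phi^3\rangle\le C\eta^{3/2}$, and so $\langle\phi^2\rangle\le C\eta$. Now $\Sigma=ee^{\mathsf T}/n$, so (6) gives $\langle|m|^2\rangle\le1$. The real part of (5) reads

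$$
\cos\phi_i/|m_i|=\tilde y_i+3\eta-\langle\operatorname{Re}m\rangle\ge-C.
$$

It follows that

$$
\langle u^2\tilde y\rangle+3\eta-2\langle u\rangle=\langle q\rangle,\qquad q_i:=\cos\phi_i\Big(\frac{u_i^2}{|m_i|}+|m_i|\Big)-2u_i .
$$

The set $\mathcal I=\{i\mid\phi_i>\pi/3\}$ has at most $Cn\eta^{3/2}$ elements, and $q_i\ge-C-|m_i|$ on it. For $i\notin\mathcal I$,

$$
q_i=\cos\phi_i\,\frac{(u_i-|m_i|)^2}{|m_i|}-2u_i(1-\cos\phi_i)\ge c\,(u_i-|m_i|)_+^2-C\phi_i^2 .
$$

Put $b=\frac1n\sum_{i\in\mathcal I}|m_i|^2$. The triangle inequality gives

$$
\Big(\frac1n\sum_{i\notin\mathcal I}(u_i-|m_i|)_+^2\Big)^{1/2}\ge\sqrt{1-C\eta^{3/2}}-\sqrt{1-b}\ge\frac b2-C\eta^{3/2}.
$$

Using Cauchy–Schwarz on $\mathcal I$, we get $\langle q\rangle\ge cb^2-C\eta^{3/4}b^{1/2}-C\eta\ge-C\eta$. This proves the claim.

*Step 2: $\langle M,T\rangle\le n\langle u\rangle+Cn\eta+\theta\tau n/4$.* Fix a positive vector $v$, and set $y'=1/v+\langle v\rangle e$. In this step $\rho$, $\mu$ and $m$ refer to $y'$.

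Lemma 2.2 gives $\operatorname{supp}\rho\subset[0,\infty)$. Lemma 3.1 and (7) then give $\langle\operatorname{Im}m(\mathrm ix)\rangle\le C\sqrt x$ for $x>0$. Hence $\int(\lambda+x)^{-2}d\rho\le Cx^{-1/2}$, and therefore

$$
\Phi_\rho(-x+\mathrm i\eta)\le C\eta^3x^{-3/2},\qquad\langle\operatorname{Im}m(-x+\mathrm it)\rangle\le C\min\{1,\ tx^{-1/2}\}.
$$

The first inequality in (8) now yields, for $0<x\le C_0$,

$$
\mu((-\infty,-x])\le\tfrac2\pi\Phi_\mu(-x+\mathrm i\eta)\le C\eta^3x^{-3/2}.
$$

When $\|M\|_2\le C_0$, we have

$$
\operatorname{tr}\Pi_+(-A_{y'}-C_1\eta I)=\int_{C_1\eta}^{C_0}\mathcal N(A_{y'},-x)\,dx .
$$

The integral has expectation at most $C\sqrt{n/C_1}$. For a large constant $C_1$, the trace is thus at most $\theta n/8$ with probability at least $1/2$.

Apply Lemma 2.1 to all $v$ with entries in $n^{-1}\mathbb Z\cap(0,C]$, and choose one with $u\le v\le u+e/n$. Since $\|T\|_2\le\tau$ and $\|T\|^2\le\tau n$,

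$$
\langle A_{y'},T\rangle\ge-C_1\eta n-\theta\tau n/8-\sqrt{\tau n}\,\log n\ge-Cn\eta-\theta\tau n/4 .
$$

Also $\langle\operatorname{Diag}(y'),T\rangle\le n\langle u\rangle+1$. This proves the claim.

Substituting the two steps into (11) gives $\theta\tau\le C\eta$. ∎

## 4 The exact rank for signals of low rank

We now return to general weights and allow bound constraints.

**Assumption 2.** The signal is deterministic, with $\operatorname{rank}\widehat G\le Cn^{1/10}$. The set $\mathcal K$ is $\{X\mid\underline X_{ij}\le X_{ij}\le\overline X_{ij},\ i\ne j\}$, with symmetric and possibly infinite bounds. For a fixed $c>0$,

$$
\underline X_{ij}+c\le(1-\alpha)\widehat G_{ij}\le\overline X_{ij}-c\qquad(i\ne j).
$$

Define

$$
\gamma=\Sigma e,\qquad a=\gamma^{1/2}+\Sigma\gamma^{-1/2},\qquad\beta=\langle\gamma^{3/2}\rangle,\qquad\varepsilon=\Big(\frac{15\pi\theta\sqrt\beta}4\Big)^{2/5},\qquad r=\frac{5n\theta}{2\varepsilon}.
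$$

The vectors $\gamma$ and $a$ are constant on classes, and $\beta$ agrees with the constant of Section 1 up to $O(1/n)$. Note that $\varepsilon\asymp n^{-1/5}$, $\varepsilon/\theta\asymp n^{3/10}$ and $n\varepsilon^2\asymp n^{3/5}$. Finally, put

$$
L=A_a,\qquad L_+=\Pi_+(L-\varepsilon I),\qquad V_0=\theta^{-1}\Pi_+(\varepsilon I-L).
$$

We shall show that $B+V_0$ nearly solves (3).

### 4.1 The spectral edge of $L$

**Lemma 4.1.** *There is a constant $c_0\in(0,1)$ with the following properties.*

*(a) If $y=a+d$ and $\|d\|_\infty\le c_0$, then $|m_i|\le C$ on $\mathbb C_+$ and $\min\operatorname{supp}\rho\ge\langle d\rangle-C\langle d^2\rangle$.*

*(b) If $y=a$, then every $\rho_i$ has density $\pi^{-1}\sqrt{x/\beta}\,(1+O(x))$ on $[0,c_0]$.*

*Proof.* Summing (6) over a class shows that the sum of $|m_i|^2$ over that class is at most $Cn$. So each class contains an index $j$ with $|m_j|\le C$. Within the class, $1/m_i-1/m_j=d_i-d_j$. This bounds all the $m_i$ when $c_0$ is small.

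Put $m=\gamma^{-1/2}+v$ and $\Delta=\operatorname{Diag}(\gamma)-\Sigma$. Equation (5) becomes

$$
\Delta v=q(v)+ze-d,\qquad q(v):=\frac{\gamma^{3/2}v^2}{1+\gamma^{1/2}v}.
$$

On vectors that sum to zero on each class, $\Delta$ acts as $\operatorname{Diag}(\gamma)$. On vectors constant on classes, it is the Laplacian of a connected graph with $p$ vertices and edge weights of order one. Thus $\ker\Delta$ is spanned by $e$, and the pseudoinverse $\Delta^\dagger$ is bounded uniformly in $n$, in both the Euclidean and the maximum norm.

For small $\tau\in\mathbb C$ and small $\|d\|_\infty$, the contraction principle in the maximum norm solves

$$
v=\tau e+\Delta^\dagger(q(v)-d),\qquad \|v\|_\infty\le C(|\tau|+\|d\|_\infty).
$$

This gives a solution of (5) at $z=\langle d\rangle-\langle q(v)\rangle$.

For $\tau=0$, the vector $v$ is real and $\|v\|\le C\|v\|_\infty\|v\|+C\|d\|$. So $\|v\|\le C\|d\|$, and Lemma 2.2 completes (a).

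For $d=0$ we have $v=\tau e+O(\tau^2)$ and $z=-\beta\tau^2(1+O(\tau))$, as power series with real coefficients. Inverting in terms of $\zeta=\sqrt{-z}$ gives

$$
v_i=-\zeta/\sqrt\beta+b_i\zeta^2+O(\zeta^3),\qquad b_i\in\mathbb R,\quad |b_i|\le C.
$$

Its imaginary part is positive for small $z\in\mathrm i\mathbb R_+$. By uniqueness and analytic continuation, it represents $m(z)-\gamma^{-1/2}$ in a half-disc around $0$. Stieltjes inversion gives (b). ∎

We need the following weak form of the local law of Erdős, Krüger and Schröder.

**Proposition 4.1** ([6, Theorem 2.5, Corollary 2.8 and Remark 2.9]). *Let the entries of $\sqrt nM$ on and above the diagonal be independent and centered, with bounded moments of every order. Suppose that $\min_{i,j}(\Sigma^p)_{ij}\ge c/n$, that $y$ is deterministic with $\|y\|_\infty\le C$, and that $|m_i|\le C$ on $\mathbb C_+$. Then, with probability tending to one uniformly in $y$,*

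$$
\lambda_{\min}(A_y)\ge\min\operatorname{supp}\rho-n^{-1/2},\qquad|R_{ij}(z)-\delta_{ij}m_i(z)|\le\frac{n^{1/20}}{\sqrt{n\operatorname{Im}z}}
$$

*for all $i,j$ and all $z$ with $|\operatorname{Re}z|\le1$ and $n^{-3/5}\le\operatorname{Im}z\le1$.*

The hypotheses follow from Assumption 1 and Lemma 4.1(a). So for each deterministic $d$ with $\|d\|_\infty\le c_0$, with probability tending to one uniformly in $d$,

$$
L+\operatorname{Diag}(d)\succeq\big(\langle d\rangle-C\langle d^2\rangle-n^{-1/2}\big)I. \tag{12}
$$

**Lemma 4.2.** *W.h.p., $(V_0)_{ij}=\delta_{ij}+O(\varepsilon)$ for all $i,j$, and*

$$
\|V_0\|_2\le2\varepsilon/\theta,\qquad\|V_0\|^2=\big(\tfrac{10}7+o(1)\big)\frac{n^2}r,\qquad\mathcal N(L,\tau\varepsilon)=(\tau^{3/2}+o(1))\,r
$$

*for each fixed $\tau>0$.*

*Proof.* By (12), $L\succeq-n^{-1/2}I$, which bounds $\|V_0\|_2$. Let $t=\tau\varepsilon$, and integrate around the square with corners $\pm t\pm\mathrm it$:

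$$
\Pi_+(tI-L)=\frac1{2\pi\mathrm i}\oint(z-t)R(z)\,dz .
$$

The same integral with $m_i$ in place of $R$ equals $\int(t-x)_+d\rho_i$. By Lemma 4.1, this is

$$
\frac{4t^{5/2}}{15\pi\sqrt\beta}\,(1+O(t))=\theta\,(\tau^{5/2}+O(\varepsilon)).
$$

Where $|\operatorname{Im}z|\ge n^{-3/5}$, Proposition 4.1 shows that replacing $R_{ij}$ by $\delta_{ij}m_i$ changes the integral by $O(n^{1/20}t^{3/2}n^{-1/2})=O(n^{-3/4})$.

On the remaining pieces, $\|(z-t)R(z)\|_2\le C$. Put $z'=\operatorname{Re}z+\mathrm in^{-3/5}$. Then $|R_{ij}(z')|\le C$ and $\|R(z')e_j\|^2=n^{3/5}\operatorname{Im}R_{jj}(z')\le Cn^{3/5}$. The resolvent identity gives $|(z-t)R_{ij}(z)|\le Ct+Cn^{-3/10}$. These pieces therefore contribute $O(n^{-4/5})$ to either integral. Hence

$$
\Pi_+(\tau\varepsilon I-L)_{ij}=\theta\,(\tau^{5/2}\delta_{ij}+O(\varepsilon)).
$$

Taking $\tau=1$ gives the entries of $V_0$. The function $t\mapsto\operatorname{tr}\Pi_+(tI-L)$ is convex with right derivative $\mathcal N(L,t)$, so difference quotients give the count. Finally,

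$$
\|V_0\|^2=(1+o(1))\,r\,(\varepsilon/\theta)^2\int_0^12x(1-x)^{3/2}dx .
$$

The integral is $8/35$, and $\varepsilon/\theta=5n/(2r)$. ∎

### 4.2 Averaging of the weights and an approximate dual solution

Choose an orthogonal basis $f_0=e,f_1,\dots,f_{p-1}$ of the vectors constant on classes, with $\langle f_k^2\rangle=1$. Put $D_k=\operatorname{Diag}(f_k)$. Since $\|H\|=n$,

$$
\mathcal QY=Y+\sum_{(k,l)\ne(0,0)}c_{kl}D_kYD_l,\qquad|c_{kl}|\le C,\quad\|D_k\|_2\le C. \tag{13}
$$

Let $P_t$ be the spectral projector of $L$ on $(-\infty,t]$. The next lemma shows that $\mathcal Q$, compressed to the range of $P_t$, is close to the identity. This holds even when $\mathcal Q$ is singular.

**Lemma 4.3.** *For each deterministic $t\in[\varepsilon,c]$, w.h.p.,*

$$
\|(L+tI)^{-1/2}D_kP_t\|_2\le C\quad(k\ge1),\qquad\|P_t(\mathcal QY)P_t-Y\|\le C\sqrt t\,\|Y\|\quad\text{for all }Y=P_tYP_t .
$$

*The second inequality also holds in the spectral norm, and $C$ does not depend on $t$.*

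*Proof.* Apply (12) with $d=0$ and with $d=\pm\sqrt tf_k$, which has mean zero. We obtain $\pm\sqrt tD_k\preceq C(L+tI)$, that is,

$$
\|(L+tI)^{-1/2}D_k(L+tI)^{-1/2}\|_2\le Ct^{-1/2}.
$$

Since $\|(L+tI)^{1/2}P_t\|_2\le\sqrt{2t}$, this gives the first claim and also $\|P_tD_kP_t\|_2\le C\sqrt t$. The second claim follows from (13). ∎

Let $\mathcal V$ be the span of the restrictions, to each class, of the vectors in the range of $\widehat G$. Then $\dim\mathcal V\le Cn^{1/10}$. Let $\Lambda$ be the orthogonal projector onto $\mathcal V^\perp$. It is block diagonal, and $\Lambda B=0$.

As in [14], we obtain a feasible point by normalizing rows. Let $U$ be $V_0^{1/2}$ with its rows scaled to unit length, and put $\widetilde V=B+UU^{\mathsf T}$. By Lemma 4.2, w.h.p.,

$$
\|U\|_2^2\le Cn^{3/10},\qquad\|U-V_0^{1/2}\|^2\le Cn^{3/5},\qquad\|UU^{\mathsf T}-V_0\|\le C\varepsilon\|V_0\| . \tag{14}
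$$

The off-diagonal entries of $UU^{\mathsf T}$ are $O(\varepsilon)$. So $\widetilde V$ is feasible for (3) and stays a fixed distance from every bound. Mixing it slightly with $I/\alpha$ gives a positive definite feasible point, so (4) is available.

**Proposition 4.2.** *W.h.p., there are $y^0\in\mathbb R^n$ and $S_1,V_1\in\mathcal S^n$ such that, with $S_0=\Lambda S_1\Lambda$,*

$$
\tfrac12L_+\preceq S_1\preceq\tfrac32L_++C\varepsilon^2I,\qquad S_0=A_{y^0}+\theta\mathcal Q(V_1-B),\qquad\theta\|V_1-B-V_0\|^2\le Cn^{3/5}.
$$

*Moreover, every solution $V$ of (3) satisfies*

$$
\max\big\{\langle S_0,\widetilde V\rangle,\ \ J(\widetilde V)-J(V),\ \ \langle S_0,V\rangle,\ \ \theta\|V-V_1\|_{\mathcal Q}^2\big\}\le Cn^{3/5}. \tag{15}
$$

*Proof.* Let $P=P_{2\varepsilon}$. By Lemma 4.3, the equation $P(\mathcal QY)P=V_0$ has a symmetric solution $Y=PYP$ with

$$
\theta\|Y\|_2\le C\varepsilon,\qquad\theta\|Y-V_0\|^2\le C\theta\varepsilon\|V_0\|^2\le Cn^{3/5}.
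$$

Put $N=\theta(\mathcal QY-V_0)$, so that $PNP=0$. Only the terms of (13) with $k\ge1$ contribute to $(I-P)N$. Lemma 4.3 therefore gives

$$
\|(L+2\varepsilon I)^{-1/2}(I-P)N\|_2\le C\varepsilon .
$$

We also have $(L+2\varepsilon I)(I-P)\preceq4L_+$. Hence, for every vector $x$,

$$
|x^{\mathsf T}Nx|=|x^{\mathsf T}(I-P)N(x+Px)|\le C\varepsilon\|x\|\,(x^{\mathsf T}L_+x)^{1/2}\le\tfrac12x^{\mathsf T}L_+x+C_2\varepsilon^2\|x\|^2 .
$$

Set $y^0=a-(\varepsilon-C_2\varepsilon^2)e$ and

$$
S_1=A_{y^0}+\theta\mathcal QY=L_++N+C_2\varepsilon^2I .
$$

This matrix obeys the stated bounds.

The matrix $S_1$ vanishes on the blocks of zero weight, none of which is a diagonal block. So does $S_0$, because $\Lambda$ is block diagonal. The difference $S_0-S_1$ has rank $O(n^{1/10})$ and bounded spectral norm. It therefore equals $\theta\mathcal QY_1$ for some $Y_1$ with $\theta\|Y_1\|^2\le Cn^{1/10}/\theta\le Cn^{3/5}$. Take $V_1=B+Y+Y_1$.

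Since $\nabla J(V_1)=S_0-\operatorname{Diag}(y^0)$, on the feasible set $J$ differs by a constant from

$$
F(V)=\langle S_0,V\rangle+\tfrac\theta2\|V-V_1\|_{\mathcal Q}^2 .
$$

Both terms of $F$ are nonnegative there. So (15) follows once we show $F(\widetilde V)\le Cn^{3/5}$. The quadratic term is bounded by (14) and the estimate for $V_1$. For the linear term, use $S_0B=0$ and $L_+V_0^{1/2}=0$:

$$
\langle S_0,\widetilde V\rangle=\langle\Lambda U,S_1\Lambda U\rangle\le C\|\Lambda U-V_0^{1/2}\|^2+Cn\varepsilon^2\le C\dim\mathcal V\,\|U\|_2^2+Cn^{3/5}\le Cn^{3/5}.\qquad∎
$$

### 4.3 The rank, the spectrum and the error

**Theorem 4.1.** *Under Assumptions 1 and 2, w.h.p. every solution $X$ of $(\mathbf P)$ has the following properties.*

*(a) Its rank is $(1+o(1))\,r$, where*

$$
r=\frac52\Big(\frac4{15\pi}\Big)^{2/5}s^{-3/5}\beta^{-1/5}\,n^{7/10}.
$$

*(b) For each fixed $x>0$, the number of its eigenvalues above $x\cdot5\alpha n/(2r)$ is $\big((1-x)_+^{3/2}+o(1)\big)r$.*

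*(c) With the normalization $\|H\|=n$,*

$$
\|X-(1-\alpha)\widehat G\|_{\mathcal Q}^2=\big(\tfrac{10}7+o(1)\big)\frac{\alpha^2n^2}r,\qquad\|X-(1-\alpha)\widehat G-\alpha V_0\|_{\mathcal Q}^2\le Cn^{11/10}.
$$

*Proof.* Write $X=\alpha V$.

*Step 1: the error.* Proposition 4.2 gives

$$
\|V-B-V_0\|_{\mathcal Q}\le Cn^{11/20}. \tag{16}
$$

By Lemmas 4.2 and 4.3, $\|V_0\|_{\mathcal Q}^2=(\frac{10}7+o(1))\,n^2/r\asymp n^{13/10}$. This proves (c).

*Step 2: the spectrum.* Since $\mathcal Q$ may be singular, we first convert (16) into a Frobenius estimate. Let $V'=\Lambda V\Lambda\succeq0$ and $\omega=\|V'-V_0\|$.

Compression by $\Lambda$ does not increase the Frobenius norm of any block. Also $\|\Lambda V_0\Lambda-V_0\|\le Cn^{1/20}\|V_0\|_2\le Cn^{7/20}$. Thus (16) gives $\|V'-V_0\|_{\mathcal Q}\le Cn^{11/20}$.

Let $P=P_t$, where $t$ is a constant so small that Lemma 4.3 gives $\|Y\|\le2\|Y\|_{\mathcal Q}$ for all $Y=PYP$. By (15),

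$$
\operatorname{tr}\big((I-P)V'\big)\le C\langle L_+,V'\rangle\le C\langle S_0,V\rangle\le Cn^{3/5}.
$$

Consequently

$$
\|V'-PV'P\|^2\le2\|V'\|_2\operatorname{tr}\big((I-P)V'\big)\le C(n^{3/10}+\omega)\,n^{3/5}.
$$

Taking $Y=PV'P-V_0$, we find

$$
\omega\le Cn^{11/20}+C\big((n^{3/10}+\omega)\,n^{3/5}\big)^{1/2},
$$

and so $\omega\le Cn^{3/5}$.

Thus $V-V_0$ is the sum of a matrix of rank $O(n^{1/10})$ and a matrix of Frobenius norm $O(n^{3/5})$. Apply (2) in both directions, with a shift equal to an arbitrarily small fixed multiple of $\varepsilon/\theta$. The error in the counts is $O(n^{3/5})=o(r)$. Lemma 4.2 now gives (b). Letting $x\downarrow0$ gives the lower bound in (a).

*Step 3: the multipliers.* It remains to exclude a large number of very small positive eigenvalues. Take $(y,Z,S)$ from (4). By convexity and (15),

$$
\langle S,\widetilde V\rangle+\langle Z,\widetilde V-V\rangle=\langle\nabla J(V),\widetilde V-V\rangle\le Cn^{3/5}.
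$$

Since $\widetilde V$ stays a fixed distance from the bounds, $\langle Z,\widetilde V-V\rangle\ge c\sum_{i,j}|Z_{ij}|$. With $\zeta_i=\sum_j|Z_{ij}|$, we get

$$
\langle U,SU\rangle+\sum_i\zeta_i\le Cn^{3/5}.
$$

Put $K=\theta\mathcal Q(V-V_1)$, so that $\|K\|^2\le Cn^{1/10}$ by (15). Define

$$
d^\pm=y-y^0\pm\zeta,\qquad S^\pm=S_0+K+\operatorname{Diag}(d^\pm).
$$

Diagonal dominance gives $\pm Z\preceq\operatorname{Diag}(\zeta)$. Hence $S^-\preceq S\preceq S^+$. In particular $S^+\succeq0$ and $\langle U,S^+U\rangle\le Cn^{3/5}$.

Let $b$ be $d^+$ clipped to $[-1,1]$, and put $U_b=\operatorname{Diag}(b)U$. The rows of $U$ are unit vectors, so

$$
\Psi:=\sum_i\min\{|d_i^+|^2,|d_i^+|\}=\langle U_b,S^+U\rangle-\langle U_b,(S_0+K)U\rangle,\qquad\|U_b\|^2\le\Psi .
$$

By (14) and (15), each of $\|S_0U\|$, $\|KU\|$ and $\|KU_b\|$ is at most $Cn^{3/10}$. Suppose that $\Psi\ge n^{3/5}$. Then

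$$
\langle U_b,S^+U_b\rangle\le C\Psi+Cn^{3/10}\sqrt\Psi\le C\Psi .
$$

Cauchy–Schwarz for the form $S^+$ gives $\Psi\le Cn^{3/10}\sqrt\Psi$. In every case, therefore, $\Psi\le Cn^{3/5}$. Furthermore,

$$
\Big|\sum_id_i^+\Big|=|\langle S^+-S_0-K,\,UU^{\mathsf T}\rangle|\le Cn^{3/5}+Cn^{1/20}n^{13/20}.
$$

The function $t\mapsto\min\{t^2,|t|\}$ is Lipschitz and $d^+-d^-=2\zeta$. We conclude that

$$
\sum_i\min\{|d_i^-|^2,|d_i^-|\}\le Cn^{3/5},\qquad|\langle d^-\rangle|\le Cn^{-3/10}. \tag{17}
$$

*Step 4: the kernel of $S$.* Fix $\kappa\in(0,1/4)$. Constants may now depend on $\kappa$. Write $d^-=d+d'$, where $d'$ collects the entries of modulus greater than $c_0\kappa$. By (17), the vector $d'$ has $O(n^{3/5})$ nonzero entries and $\ell^1$ norm $O(n^{3/5})$. Hence

$$
|\langle d\rangle|\le Cn^{-3/10},\qquad\langle d^2\rangle\le Cn^{-2/5}.
$$

Apply Lemma 2.1 to the events (12), for all vectors with entries in $n^{-1}\mathbb Z\cap[-c_0,c_0]$. Use the vector obtained by rounding $d/\kappa$ toward zero. This gives a matrix $K'$ with $\|K'\|\le\log n$ such that

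$$
\operatorname{Diag}(d)\succeq-\kappa(L+K')-Cn^{-3/10}I\succeq-\kappa(L+K'+\varepsilon I).
$$

Combining this with $S\succeq S^-$ and $S_1\succeq\frac12(L-\varepsilon I)$, we obtain

$$
S\succeq(\tfrac12-\kappa)L-(\tfrac12+\kappa)\varepsilon I+(K-\kappa K')+\big(S_0-S_1+\operatorname{Diag}(d')\big).
$$

The last term has rank $O(n^{3/5})$, and $\|K-\kappa K'\|^2/\varepsilon^2=O(n^{1/2})$. Apply (2) to each of these two terms with $t=\kappa\varepsilon/2$:

$$
\operatorname{rank}V\le\mathcal N(S,0)\le\mathcal N\Big(L,\ \frac{1+4\kappa}{1-2\kappa}\,\varepsilon\Big)+O(n^{3/5}).
$$

Since $\kappa$ is arbitrary, Lemma 4.2 gives the upper bound in (a). ∎

**Remark 4.1.** For uniform noise, $r\approx1.296\,\beta^{-1/5}n^{7/10}$. This does not depend on $\alpha$, on the signal, or on $\mathcal K$. Jensen's inequality gives $\beta\ge1$, with equality only for equal weights. The constant depends continuously on $H_0$, also where off-diagonal weights vanish.

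**Remark 4.2.** Part (c) gives an asymptotic closed form for the weighted problem. One eigenvalue decomposition, of the explicit matrix $L$, yields $X-(1-\alpha)\widehat G$ with relative error $O(n^{-1/10})$ in the weighted seminorm.

**Remark 4.3.** The theorem also covers factor models $\widehat G=(1-\psi)\widehat G_1+\psi I$, where $\psi\in[0,1]$ is fixed and $\widehat G_1$ is a correlation matrix of low rank. Since the diagonal of $G$ is irrelevant, one replaces $\alpha$ by $\alpha'=1-(1-\alpha)(1-\psi)$ and $s$ by $s\alpha/\alpha'$.

## 5 Conclusions

The exponent $7/10$ governs the rank in the noise model of [13]. Without bound constraints, $n^{7/10}$ bounds the order of the rank for every signal, both at the solutions and at the roughly stationary Phase II iterates. It is the exact order for every signal when the weights are equal. For signals of low rank we have also found the constant, the spectrum and an asymptotic formula for the solution.

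The results are asymptotic, and we have not compared them with computations at the sizes used in [13]. They bound the cost of a product with the Newton matrix, not the number of products. Two cases remain open: the lower bound for arbitrary signals under unequal weights, and the rank when the scaled signal touches or violates the bounds in $\mathcal K$.
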